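# Tighter Variational Bounds Can Be Exponentially Slower to Train

Claude

*Autonomous unpublished manuscript*

## Abstract

The harm that a tight evidence lower bound does to an inference network is usually attributed to gradient noise. We prove that an exponentially larger obstruction remains when gradients are exact. Consider a fully flexible inference network that follows the Wasserstein gradient flow of the $K$-particle importance weighted auto-encoder (IWAE) bound from a cold start. For every smooth, strongly log-concave posterior, its overlap with the posterior at time $t$ is of order $(\log t)/K$, and its variational gap is of order $1/\log t$. This law holds over an exponentially long window, during which extra particles make the inference network proportionally worse and the trained bound no tighter, up to constants. For a finite mixture trained by stochastic gradients, including doubly reparameterized ones, the trained bound becomes looser: its gap after $T$ steps is at least $\log K-\log\log T-O(1)$. Finally, giving any positive weight to the single-particle bound restores exponential convergence of the flow.

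## 1 Introduction

The IWAE bound (Burda et al., 2016) approaches the log evidence as its number of particles $K$ grows. Rainforth et al. (2018) showed that this has a cost: the signal-to-noise ratio (SNR) of the standard inference network gradient decays as $K^{-1/2}$. They proposed three objectives with higher SNR, called MIWAE, PIWAE and CIWAE. In their experiments, all three could outperform IWAE on its own bound.

Later work treated this as a problem of gradient estimation. Tucker et al. (2019) introduced the doubly reparameterized (DReG) estimator, whose SNR increases with $K$. Daudel and Roueff (2024) made its advantage rigorous, and Jiang et al. (2026) proved an SNR of $\Omega(\sqrt K)$ for the Wasserstein gradient. These results suggest that a tighter bound is harmless once its gradient is estimated well.

However, an SNR describes a single step, and the question behind this literature concerns the outcome of training. Does a tighter bound produce a worse inference network, and by how much? We answer this for fully flexible inference networks with no gradient noise at all.

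The obstruction is competition between particles. Only the best of the $K$ particles receives an appreciable gradient. Once a small part of the proposal has reached the posterior, the remainder is trained only when all $K$ particles miss that part, which is exponentially unlikely. We call this *starvation*. It arises spontaneously, even when both the posterior and the initial proposal are Gaussian.

Our main result, Theorem 1, quantifies starvation with matching upper and lower bounds: after training for time $t$, only about $\log t$ of the $K$ particles are useful. Theorem 2 shows the same effect for stochastic gradient ascent on finitely many parameters. There it causes modes to be dropped, so that increasing $K$ loosens the trained bound and biases the generative gradient. Section 5 shows that CIWAE removes starvation, whereas MIWAE and PIWAE only reduce it.

## 2 Background and Notation

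Fix a data point $x$ and generative parameters $\theta$. Write $p(z)=p_\theta(z|x)$ for the posterior on $\mathbb R^D$ and $q$ for the proposal given by the inference network. Let $w=p/q$ and $\rho=q/p$. For independent $z_k\sim q$, put $w_k=w(z_k)$ and $\bar w_k=w_k/\sum_j w_j$. The gap of the IWAE bound is

$$\mathcal G_K(q):=\log p_\theta(x)-\mathrm{ELBO}_K(q)=-\mathbb E\log\frac1K\sum_{k=1}^K w_k .$$

Jensen's inequality gives $0\le\mathcal G_K\le\mathcal G_1=\mathrm{KL}(q\|p)$, where $K=1$ is the variational auto-encoder (VAE). We also measure the proposal by its *overlap* with the posterior,

$$\mathcal O(q):=\int\min(p,q)\,dz=1-\mathrm{TV}(q,p).$$

Selecting $z_k$ with probability $\bar w_k$ produces a sample from the *resampled density* $\tilde q$ (Cremer et al., 2017). With $S=w_2+\dots+w_K$, this density is

$$\tilde q=p\,\Phi_q(\rho),\qquad \Phi_q(r):=K\,\mathbb E\frac{r}{1+rS}. \tag{1}$$

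The expected IWAE gradient for $\theta$ is $\mathbb E_{\tilde q}\nabla_\theta\log p_\theta(x,z)$. The gradient of the log evidence is the same expectation under $p$.

Besides SNRs, existing theory covers the maximizers of the bound (Chérief-Abdellatif et al., 2025), weight collapse at a given proposal (Daudel et al., 2023), and rates at which the gradient norm vanishes (Surendran et al., 2024). Daudel and Roueff (2024) also show that the gradient keeps a useful direction at poor proposals. None of these determines how good the proposal is after a given amount of training.

As $K\to\infty$, the objective formally becomes the variance of the weights. Its Wasserstein flow is a weighted ultrafast diffusion, for which exponential convergence is known in several settings (Iacobelli et al., 2019; Fathi and Iacobelli, 2025). Such results do not exclude a long plateau from a cold start.

The tolerance of IWAE for bad samples is well known and is usually regarded as a benefit (Burda et al., 2016; Morningstar et al., 2021). Starvation resembles the dead hypotheses of winner-take-all learning, which Rupprecht et al. (2017) address by giving the losers a small weight.

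## 3 Assessing the Training Dynamics of the Inference Network

Let the inference network be an unconstrained map from noise to samples, trained by gradient ascent in the $L^2$ metric of the noise. Its output density then follows the Wasserstein gradient flow of the bound. Jiang et al. (2026, Proposition 1) computed the corresponding velocity, which is also the expected DReG update of a sample at $z$:

$$v(z)=K\,\mathbb E\left[\Big(\frac{w(z)}{w(z)+S}\Big)^2\right]\nabla\log w(z).$$

Since $\Phi_q'(r)=K\,\mathbb E(1+rS)^{-2}$, we have $qv=-p\nabla\Phi_q(\rho)$. The continuity equation therefore reads

$$\partial_t q_t=\nabla\cdot\Big(p\,\nabla\frac{\tilde q_t}{p}\Big). \tag{2}$$

For $K=1$ this is the Fokker–Planck equation (Jordan et al., 1998). For general $K$, it says that only the resampled particle takes a Langevin step.

Equation (2) uses the exact gradient, so it describes what perfect variance reduction would achieve. Time is the cumulative learning rate. Appendix A defines weak solutions and proves that they exist. Our results hold for every weak solution.

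**Assumption 1 (posterior).** We have $p\propto e^{-V}$, where $V\in C^2$ is minimized at the origin and $I\preceq\nabla^2V\preceq\kappa I$.

**Assumption 2 (cold start).** For some $R\ge\max(6,2\sqrt D)$ and $\Lambda\ge1$,

$$q_0(|z|<2R)\le 1/K\qquad\text{and}\qquad q_0\le e^{\Lambda R^2}p .$$

For example, $q_0=\mathcal N(b,I/(2\kappa))$ with $|b|=3R$ qualifies with $\Lambda=10\kappa$ whenever $K\le e^{R^2/8}$. This follows from Gaussian concentration and $p(z)\ge(2\pi)^{-D/2}e^{-\kappa|z|^2/2}$. A sufficiently large constant error in each coordinate thus gives a cold start with $R^2$ of order $D$.

Our main result concerns training with $K$ particles and evaluating with any $K'\ge K$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $K'\ge K\ge2$, and $q_t$ solves (2). There are constants $c,C>0$, depending only on $\kappa$ and $\Lambda$, with the following properties.*

*(a) If $K'^2(1+t)\le e^{R^2/128}$ and $2+Kt\le e^{cK}$, then*

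$$\mathcal O(q_t)\le C\,\frac{\log(2+Kt)}{K},\qquad \mathcal G_{K'}(q_t)\ge\frac{c\,K}{K'\log(2+Kt)} .$$

*(b) If $(K'R)^C\le t\le e^K$, then*

$$\mathcal O(q_t)\ge c\,\frac{\log t}{K},\qquad \mathcal G_{K'}(q_t)\le\frac{C\,K}{K'\log t}.$$

*(c) The resampled density satisfies $\int_0^\infty\mathrm{TV}(\tilde q_t,p)^2\,dt\le4\Lambda R^2$.*

*In particular, throughout the window $(K'R)^C\le t\le e^{c\min(K,R^2)}$,*

$$\mathcal O(q_t)\asymp\frac{\log t}{K},\qquad \mathcal G_K(q_t)\asymp\frac1{\log t},\qquad \mathcal G_{K'}(q_t)\asymp\frac{K}{K'\log t}. \tag{3}$$

*Idea of the proof.* The full proof is in Appendix A. Suppose a fraction $n$ of the proposal has arrived at the posterior. More mass can arrive only if the resampled particle lies far away, which has probability about $(1-n)^K$. This suggests $\dot n\approx e^{-Kn}$, whose solution is $n\approx\log(1+Kt)/K$.

The main difficulty is to rule out that the whole proposal travels together, as it does for the VAE. We apply Gaussian isoperimetry to the level sets of the weight to show that a leading group must break away. This bounds the probability that all $K$ weights are tiny by a multiple of $1/(1+Kt)$, up to an exponentially small error. Integrating that bound gives the logarithm. The matching bounds come from the energy dissipation of the flow.

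### 3.1 The Cost of Tightness

For a fixed proposal with well-behaved weights, the gap is of order $1/K$. By (3), training gives this gain back: the overlap falls in proportion to $1/K$, and the order of the trained gap does not depend on $K$. On a fixed evaluation metric $\mathcal G_{K'}$, the result worsens linearly with the number of training particles.

Part (a) also bounds the training time. Suppose $K\le e^{cR^2}$ and $\varepsilon\ge C/\min(K,R^2)$. Then reaching $\mathcal G_K(q_t)\le\varepsilon$ requires

$$2+Kt\ge e^{c/\varepsilon}. \tag{4}$$

When $R^2\ge K$, attaining the nominal accuracy $O(1/K)$ therefore takes time exponential in $K$. Multiplying the learning rate by a polynomial in $K$ does not change this.

### 3.2 The Generative Network

Part (c) shows that the resampled density approaches the posterior at a rate independent of $K$. If $\nabla_\theta\log p_\theta(x,z)$ is bounded, the time-averaged squared bias of the generative gradient is $O(R^2/t)$.

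Thus, for log-concave posteriors, the generative gradient improves polynomially in $t$ while the inference network improves logarithmically. Rainforth et al. (2018) inferred from SNRs that the two networks have different needs. Theorem 1 shows that the difference persists without noise.

## 4 Confirmation for Stochastic Gradient Ascent

We next show that starvation also occurs in discrete time with finitely many parameters. When the posterior has several modes, it affects the generative gradient as well.

Let the latent variable be $(s,z)\in\{1,\dots,J\}\times\mathbb R^D$, and take

$$p(s,z)=\tfrac1J\,\mathcal N(z;m_s,I),\qquad q_b(s,z)=\tfrac1J\,\mathcal N(z;b_s,I).$$

This posterior arises from a mixture version of the Gaussian model of Rainforth et al. (2018):

$$s\sim\mathrm{softmax}(\theta),\qquad z|s\sim\mathcal N(2m_s,2I),\qquad x|z\sim\mathcal N(z,2I),$$

at $\theta=0$ and $x=0$, with $|m_s|=R$ for all $s$. The variational family contains the posterior, so every IWAE bound has the same maximizer and zero optimal gap.

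We initialize $b_s=0$ and write $\delta_s=b_s-m_s$. Each step draws $K$ independent uniform labels $s_k$ and standard normal vectors $\xi_k$. The log weights are $\log w_k=-|\delta_{s_k}|^2/2-\delta_{s_k}\cdot\xi_k$, and the update is

$$\delta_j\leftarrow\delta_j-\eta\sum_{k:\,s_k=j}c_k(\delta_j+\zeta_k). \tag{5}$$

The standard estimator has $(c_k,\zeta_k)=(\bar w_k,\xi_k)$, and DReG has $(c_k,\zeta_k)=(\bar w_k^2,0)$.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $T\ge J\ge K\ge2$, $\eta\in(0,1]$ and $R^2\ge C(D+\eta^{-2}\log T)$. For either estimator, the proposal $q_T$ after $T$ steps of (5) satisfies*

$$\mathbb E\,\mathcal G_K(q_T)\ge\log K-\log\log T-C, \tag{6}$$

$$\mathbb E\,\big\|\nabla_\theta\mathrm{ELBO}_K(q_T)-\nabla_\theta\log p_\theta(x)\big\|_1\ge2-C\,\frac{\log T}{K}. \tag{7}$$

*If training instead uses DReG with a single particle, then $\mathbb E\,\mathcal G_K(q_T)\le\frac12R^2e^{-\eta T/J}$ for every $K$.*

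The proof is in Appendix B. For example, take $J=K$, $T=K^2$, $\eta=1/2$ and $R^2$ of order $D+\log K$. Training with $K$ particles leaves a gap of at least $(1-o(1))\log K$. Training with one particle makes the same gap exponentially small, using $K$ times fewer samples. The norm in (7) never exceeds $2$, so the bias of the generative gradient tends to its largest possible value.

## 5 Alternative Objectives

We now return to the flow and examine the three objectives of Rainforth et al. (2018).

MIWAE and PIWAE train the inference network on an average of $M$ bounds with $L=K/M$ particles each. Their exact gradient is that of the $L$-particle bound. Wherever the window in (3) applies to both $L$ and $K$, they achieve

$$\mathcal G_K(q_t)\asymp\frac{1}{M\log t}.$$

They therefore beat IWAE on its own objective by a factor of order $M$, although the dependence on $t$ remains logarithmic.

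CIWAE maximizes $\beta\,\mathrm{ELBO}_1+(1-\beta)\mathrm{ELBO}_K$. Its flow is (2) with $\tilde q$ replaced by $\beta q+(1-\beta)\tilde q$. The next result shows that the single-particle term changes the rate, and that no other number of particles can take its place.

**Proposition 3.** *Suppose Assumption 1 holds and $q_0/p$ is bounded.*

*(a) For every $\beta\in(0,1]$, the CIWAE flow satisfies*

$$\mathcal G_K(q_t)\le\mathrm{KL}(q_t\|p)\le e^{-2\beta t}\,\mathrm{KL}(q_0\|p).$$

*(b) Let $K\ge2$, $R\ge\max(6,2\sqrt D)$ and $q_0=(1-m)p+mq'$, where $m\in(0,1)$ and $q'$ is a density supported on $\{|z|\ge2R\}$. Then, with $C=C(\kappa)$, the IWAE flow satisfies*

$$\mathrm{TV}(q_t,p)\ge m-Ct\,m^K-CK(1+t)e^{-R^2/32}.$$

The proof is in Appendix A. By (a), CIWAE reaches gap $\varepsilon$ from a cold start in time $\log(\Lambda R^2/\varepsilon)/(2\beta)$. Comparing with (4), this is an exponential improvement over IWAE even for $\beta=1/K$.

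In (b), take $t\ge1$, $m=(2Ct)^{-1/(K-1)}$ and $R$ large. The worst-case total variation error is then at least of order $t^{-1/(K-1)}$. Uniform exponential convergence is thus lost already at $K=2$.

## 6 Conclusions

We have determined, up to constants, what a flexible inference network learns from an importance weighted bound over an exponentially long period of training. About $\log t$ particles become useful, however many are drawn. The result holds for exact gradients, so reducing the variance of an unbiased estimator does not address it. In a multimodal model, the same mechanism makes the trained bound looser as $K$ grows.

The results have a definite scope. They concern proposals whose parts move independently and cannot be reweighted. They do not cover a single Gaussian encoder, whose samples move together, so we do not claim that starvation explains the MNIST experiments of Rainforth et al. (2018). The constants are also far from optimized. How strongly starvation affects finite neural samplers under adaptive optimizers remains open.

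## Appendix A. Proof of the Logarithmic Law

We use the notation

$$W=\Lambda R^2,\qquad \ell=R^2/32\ge1,\qquad A=\{|z|>R\}.$$

We need three standard consequences of $\nabla^2V\succeq I$ (Bakry and Ledoux, 1996; Bakry et al., 2014).

- **Concentration.** Integration by parts gives $\mathbb E_p|z|^2\le D$, and so $p(|z|>\sqrt D+u)\le e^{-u^2/2}$. Hence $p(A)\le e^{-4\ell}$.
- **Log-Sobolev inequality.** For positive $f$, $\mathrm{Ent}_p(f)\le\frac12\int|\nabla f|^2/f\,dp$.
- **Isoperimetry, in coarea form.** For $f\in H^1(p)$,

$$\int|\nabla f|\,dp\ge\int_{\mathbb R}\mathcal I\big(p(f>u)\big)\,du. \tag{8}$$

Here $\mathcal I$ is the Gaussian isoperimetric function. It satisfies $\mathcal I(\sigma)\ge c_0\sigma\sqrt{\log(1/\sigma)}$ for $\sigma\le1/2$, with $c_0$ universal, and $\mathcal I(\sigma)\ge\frac12\min(\sigma,1-\sigma)$. The latter gives, for any median $f_*$ of $f$,

$$\int|f-f_*|\,dp\le2\int|\nabla f|\,dp. \tag{9}$$

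For a proposal with $0\le\rho\le e^W$, define

$$F(y)=\int(\rho-e^y)_+\,dp=\mathbb E_q(1-e^yw)_+,\qquad \psi(\lambda)=\int\rho\,e^{-\lambda/\rho}\,dp=\mathbb E_q e^{-\lambda w}.$$

The Laplace transform of $se^{-s}$ and Frullani's integral give

$$\Phi_q'(r)=K\int_0^\infty se^{-s}\psi(sr)^{K-1}ds,\qquad \mathcal G_K(q)=\int_0^\infty\big(\psi(\lambda)^K-e^{-K\lambda}\big)\frac{d\lambda}{\lambda}. \tag{10}$$

Fubini's theorem applies because $w\ge e^{-W}$ and $\mathbb E_qw\le1$. We also have

$$\frac{K}{(1+Kr)^2}\le\Phi_q'(r)\le K,\qquad \Phi_q'(e^y)\ge\frac K2F(y)^{K-1}. \tag{11}$$

The first lower bound is Jensen's inequality. The second follows from $(1+u)^{-2}\ge e^{-u}/2$ and $e^{-rS}\ge\prod_{k=2}^K(1-rw_k)_+$.

### A.1 Weak Solutions

Let $\beta\in[0,1]$, with $\beta=0$ for IWAE, and put $a_t=\beta+(1-\beta)\Phi_{q_t}'(\rho_t)$. A *weak solution* is a curve of probability densities $q_t=\rho_tp$, starting at $q_0$, with $0\le\rho_t\le\|\rho_0\|_\infty$. We require $\rho\in L^2_{\rm loc}([0,\infty);H^1(p))$, $\partial_t\rho\in L^2_{\rm loc}([0,\infty);H^1(p)^*)$, and

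$$\langle\partial_t\rho_t,f\rangle=-\int a_t\nabla\rho_t\cdot\nabla f\,dp\qquad\text{for all }f\in H^1(p)\text{ and a.e. }t. \tag{12}$$

Such a curve is continuous in $L^2(p)$.

**Lemma 1.** *If $\rho_0$ is bounded, a weak solution exists. Moreover, let $\mathcal H$ be convex and $L^2(p)$-continuous on $\{0\le\rho\le\|\rho_0\|_\infty\}$. Suppose it has subgradients $g_t$ along a weak solution $\rho_t$, with $g\in L^2_{\rm loc}([0,\infty);H^1(p))$. Then $t\mapsto\mathcal H(\rho_t)$ is locally absolutely continuous, and*

$$\frac{d}{dt}\mathcal H(\rho_t)=-\int a_t\nabla\rho_t\cdot\nabla g_t\,dp .$$

*Proof.* It suffices to construct a solution on $[0,1]$ and then concatenate. Let $\mathcal C\subset L^2(dt\otimes p)$ be the closed convex set of functions $\varrho$ with $0\le\varrho\le\|\rho_0\|_\infty$ and $\int\varrho_t\,dp=1$ for a.e. $t$.

Given $\varrho\in\mathcal C$, compute the coefficient $a$ from $\varrho$. By (11), it lies between two positive constants independent of $\varrho$. Lions' theorem for linear parabolic equations (Showalter, 1997, Chapter III) gives a unique solution $\rho$ of (12) with this coefficient. The norms of $\rho$ in $L^2(H^1)$ and of $\partial_t\rho$ in $L^2((H^1)^*)$ are bounded independently of $\varrho$. Testing with $1$, $\rho_-$ and $(\rho-\|\rho_0\|_\infty)_+$ shows that $\rho\in\mathcal C$.

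The embedding $H^1(p)\subset L^2(p)$ is compact, by Rellich's theorem on balls and the uniform integrability supplied by the log-Sobolev inequality. By the Aubin–Lions lemma, the map $\varrho\mapsto\rho$ therefore has relatively compact range.

This map is also continuous. Since $r\mapsto re^{-\lambda/r}$ is 1-Lipschitz, (10) gives $\sup_r|\Phi_q'(r)-\Phi_{q'}'(r)|\le K^2\|q-q'\|_1$. So if $\varrho^n\to\varrho$, the coefficients converge boundedly and almost everywhere along a subsequence. Every weak limit of the corresponding solutions solves the limiting linear equation, whose solution is unique. Schauder's theorem now gives a fixed point.

For the chain rule, convexity gives

$$\langle g_t,\rho_{t+h}-\rho_t\rangle\le\mathcal H(\rho_{t+h})-\mathcal H(\rho_t)\le\langle g_{t+h},\rho_{t+h}-\rho_t\rangle .$$

Divide by $h$, integrate over a time interval, and let $h\downarrow0$. The difference quotients converge in $L^2((H^1)^*)$ and the translates of $g$ converge in $L^2(H^1)$, so (12) gives the claim. ∎

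In particular, $\int U(\rho_t)\,dp$ is nonincreasing for every smooth convex $U$, and by approximation for every continuous convex $U$. Thus $F_t(y)$, $\psi_t(\lambda)$, $\mathrm{TV}(q_t,p)$ and every $\mathcal G_{K'}(q_t)$ are nonincreasing in $t$.

### A.2 Three Estimates

In this subsection $\beta=0$. The first estimate shows that a leading group must break away. Its use of isoperimetry on level sets follows the classical method of Talenti (1976).

**Lemma 2.** *Under Assumptions 1 and 2, with $C=C(\Lambda)$,*

$$F_t(3\ell)^K\le C\Big(\frac1{1+Kt}+e^{-\ell/4}\Big)\qquad\text{for all }t\ge0 .$$

*Proof.* For $y\in[\ell,W]$, set

$$\nu(y)=\min\{1,e^{(y-2\ell)/2}\},\qquad \omega(y)=\int_\ell^y\nu,$$

and define the convex functional

$$\mathcal H(\rho)=\int_\ell^W\omega(y)F(y)^K\,dy .$$

A subgradient is $K\int_\ell^W\omega(y)F(y)^{K-1}\mathbf 1\{\rho>e^y\}\,dy$. This is a Lipschitz function of $\rho(z)$, uniformly in time, so Lemma 1 applies. Put $h=\omega F^{2K-2}$, extended by zero below $\ell$. By Lemma 1 and (11),

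$$-\frac{d}{dt}\mathcal H(\rho_t)\ge\frac{K^2}{2}\,\mathcal J,\qquad \mathcal J:=\int h(\log\rho)\frac{|\nabla\rho|^2}{\rho}\,dp . \tag{13}$$

We bound $\mathcal J$ from below at a fixed time. Let $\sigma(y)=p(\rho>e^y)$, so that $-F'(y)=e^y\sigma(y)$ almost everywhere. For $y\ge\ell$, Markov's inequality gives $\sigma(y)\le e^{-\ell}$. Hence $\mathcal I(\sigma(y))\ge\gamma\sigma(y)$, where $\gamma=c_0\sqrt\ell$. Applying (8) to $f=\int_0^\rho h(\log r)\,dr$ yields

$$\int h(\log\rho)|\nabla\rho|\,dp\ge\gamma\int_\ell^W h\,e^y\sigma\,dy .$$

Since $h(\ell)=0$, the layer-cake formula gives

$$\int h(\log\rho)\,\rho\,dp=\int_\ell^W(h+h')\,e^y\sigma\,dy .$$

Combining these with $|\nabla\rho|^2/\rho\ge2\gamma|\nabla\rho|-\gamma^2\rho$, we obtain

$$\mathcal J\ge\gamma^2\int_\ell^W(h-h')(-F')\,dy .$$

Because $F$ is nonincreasing, $h-h'\ge(\omega-\nu)F^{2K-2}$. We integrate by parts, using $F(W)=0$, $F\le1$, $\omega(\ell)=0$, $\nu(\ell)=e^{-\ell/2}$ and $\nu'\le\nu/2$:

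$$\mathcal J\ge\frac{\gamma^2}{2K-1}\int_\ell^W(\omega-\nu)\big(-F^{2K-1}\big)'dy\ge\frac{\gamma^2}{2K-1}\Big(\frac12\int_\ell^W\nu F^{2K-1}dy-e^{-\ell/2}\Big).$$

As $\nu$ is nondecreasing, $\omega\le W\nu$. The Cauchy–Schwarz inequality then gives

$$\mathcal H^2\le W^2\Big(\int_\ell^W\nu F^K\Big)^2\le W^3\int_\ell^W\nu F^{2K-1}.$$

Set $g(t)=\mathcal H(\rho_t)/W^2$, so that $g(0)\le1$. Substituting into (13) and using $W\ge2$,

$$g'\le-\alpha\big(g^2-e^{-\ell/2}\big),\qquad \alpha=\frac{K^2\gamma^2}{4(2K-1)W}\ge\frac{c_0^2K}{256\Lambda}.$$

The function $e^{-\ell/4}+1/(1+\alpha t)$ is a supersolution of this inequality, so it bounds $g(t)$. Finally,

$$\mathcal H\ge\int_{2\ell}^{3\ell}(y-2\ell)F(y)^Kdy\ge\frac{\ell^2}{2}F(3\ell)^K,$$

and $W/\ell=32\Lambda$. The result follows. ∎

The second estimate shows that mass can approach the posterior only when all the weights are small. Fix a smooth radial cutoff $\chi(z)=\chi_0(|z|/R)\in[0,1]$ that equals $0$ for $|z|\le R$ and $1$ for $|z|\ge2R$.

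**Lemma 3.** *Suppose Assumption 1 holds, $\rho_0$ is bounded and $R\ge\max(6,2\sqrt D)$. Then, with $C=C(\kappa)$,*

$$\Big|\frac{d}{dt}\int\chi\,dq_t\Big|\le C\big(F_t(3\ell)^K+Ke^{-\ell}\big).$$

*Proof.* By (12), (1) and integration by parts,

$$\frac{d}{dt}\int\chi\,dq_t=\int(\Delta\chi-\nabla V\cdot\nabla\chi)\,d\tilde q_t .$$

The integrand vanishes unless $R<|z|<2R$, where it is bounded by a multiple of $D/R^2+\kappa$. It therefore suffices to bound

$$\tilde q(A)=\mathbb E\,\frac{\sum_kw_k\mathbf 1_A(z_k)}{\sum_kw_k}.$$

The event $\sum_kw_k\ge e^{-3\ell}/2$ contributes at most $2e^{3\ell}Kp(A)\le2Ke^{-\ell}$. On its complement, $\prod_k(1-e^{3\ell}w_k)_+\ge1/2$. By independence and Markov's inequality, the complement has probability at most $2F(3\ell)^K$. ∎

The third estimate converts bounds on mass into bounds on the gap.

**Lemma 4.** *Let $0\le\rho\le e^W$, $n\in(0,1]$ and $\mu=K'n\ge1$.*

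*(i) If $q(A^c)\le n\le1/3$, then $\mathcal G_{K'}(q)\ge e^{-1}\big(\frac1{12\mu}-p(A)\big)$.*

*(ii) If $\int\min(\rho,n)\,dp\ge n\big(1-\frac1{8\mu}\big)$, then $\mathcal G_{K'}(q)\le\frac9\mu+(W+2)e^{-\mu/8}$.*

*Proof.* Both parts use the fact that $r\mapsto r(1-e^{-\lambda/r})$ is increasing, concave and zero at the origin.

For (i), apply Jensen's inequality on $A^c$ and $1-e^{-u}\le u$ on $A$. This gives

$$1-\psi(\lambda)\le n(1-e^{-\lambda/n})+\lambda p(A).$$

For $\lambda\le1/K'\le n$, use $1-u+u^2/3\le e^{-u}\le1-u+u^2/2$ on $[0,1]$ to get

$$\psi(\lambda)-e^{-\lambda}\ge\frac{\lambda^2}{6n}-\lambda p(A).$$

Jensen's inequality also gives $\psi(\lambda)\ge e^{-\lambda}$ for all $\lambda$. So the integrand for $\mathcal G_{K'}$ in (10) is nonnegative, and

$$\psi(\lambda)^{K'}-e^{-K'\lambda}\ge K'e^{-1}\big(\psi(\lambda)-e^{-\lambda}\big)\qquad\text{for }\lambda\le1/K'.$$

Integrating against $d\lambda/\lambda$ over this range proves (i).

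For (ii), concavity gives $1-\psi(\lambda)\ge(1-\frac1{8\mu})\,n(1-e^{-\lambda/n})$. Hence

$$\psi(s/K')^{K'}\le e^{-b(s)},\qquad b(s):=\Big(1-\frac1{8\mu}\Big)\mu\big(1-e^{-s/\mu}\big).$$

For $s\le\mu$ we have $b(s)\ge s/4$ and $0\le s-b(s)\le s/(8\mu)+s^2/(2\mu)$. This range contributes at most

$$\int_0^\infty\Big(\frac1{8\mu}+\frac{s}{2\mu}\Big)e^{-s/4}ds\le\frac9\mu$$

to (10). For $s\ge\mu$, the quantity $\psi(s/K')^{K'}$ is at most both $e^{-\mu/4}$ and $\exp(-se^{-W})$, and so at most their geometric mean. This range contributes at most

$$e^{-\mu/8}\int_1^\infty\exp(-se^{-W}/2)\,\frac{ds}s\le(W+2)e^{-\mu/8}.\qquad∎$$

### A.3 Proof of Theorem 1

**Part (a).** By Assumption 2 and Lemmas 2 and 3,

$$q_t(A^c)\le\int(1-\chi)\,dq_t\le\frac1K+C\,\frac{\log(1+Kt)}{K}+CKt\,e^{-R^2/128}.$$

Under the first hypothesis, the right side is at most $n:=C_1\log(2+Kt)/K$ for a constant $C_1\ge2$. The same hypothesis gives $p(A)\le K'^{-32}\le1/(8K')$. The overlap bound follows from $\mathcal O(q_t)\le q_t(A^c)+p(A)$.

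The second hypothesis, with $c\le1/(3C_1)$, gives $n\le1/3$. Then $p(A)\le1/(24K'n)$, and Lemma 4(i) yields $\mathcal G_{K'}(q_t)\ge1/(24eK'n)$.

**Part (c).** Applying Lemma 1 to the convex functional $\psi(\lambda)$ gives

$$\frac{d}{dt}\psi_t(\lambda)=-\int\lambda^2\rho^{-3}e^{-\lambda/\rho}\,\Phi_{q_t}'(\rho)|\nabla\rho|^2dp .$$

By the first formula in (10),

$$\int_0^\infty K\psi(\lambda)^{K-1}\lambda\rho^{-3}e^{-\lambda/\rho}d\lambda=\Phi_q'(\rho)/\rho .$$

The second formula in (10) and Tonelli's theorem now give

$$\mathcal G_K(q_0)-\mathcal G_K(q_t)=\int_0^t\mathcal D_\tau\,d\tau,\qquad \mathcal D:=\int_{\{\rho>0\}}\frac{|\nabla\Phi_q(\rho)|^2}{\rho}\,dp .$$

Since $0\le\mathcal G_K\le W$, we have $\int_0^\infty\mathcal D_\tau\,d\tau\le W$.

Let $r_*$ be a median of $\rho$ under $p$, so that $\Phi_q(r_*)$ is a median of $\Phi_q(\rho)$. Since $\nabla\rho=0$ almost everywhere on $\{\rho=0\}$, (9) and the Cauchy–Schwarz inequality give

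$$\int|\Phi_q(\rho)-\Phi_q(r_*)|\,dp\le2\sqrt{\mathcal D}. \tag{14}$$

As $\int\Phi_q(\rho)\,dp=1$, it follows that $|\Phi_q(r_*)-1|\le2\sqrt{\mathcal D}$. Hence $\mathrm{TV}(\tilde q,p)\le2\sqrt{\mathcal D}$, which proves (c).

**Part (b).** Put $u=t^{1/16}$. For $C$ large enough, the hypothesis gives $u\ge8K'$ and $u^{1/128}\ge W+2$.

Choose $\tau\le t$ with $\mathcal D_\tau\le W/t$. The overlap is nondecreasing and the gap is nonincreasing, so it suffices to prove the bounds for $q=q_\tau$. At that time, the right side of (14) is at most $u^{-4}$.

Markov's inequality gives $r_*\le2\le u$. By (11), $\Phi_q'\ge1/(4Ku^2)$ on $[0,u]$. Thus (14) implies

$$\int|\min(\rho,u)-r_*|\,dp\le4Ku^{-2}\le1/u. \tag{15}$$

In particular, $q(\rho>u)\ge1-r_*-1/u$.

If all $K$ particles lie in $\{\rho>u\}$, then so does the resampled particle. Using (14) again,

$$q(\rho>u)^K\le\tilde q(\rho>u)\le\Phi_q(r_*)\,p(\rho>u)+u^{-4}\le3/u\le u^{-1/2}.$$

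Since $\log u\le K$, these two inequalities give

$$r_*\ge1-u^{-1/(2K)}-\frac1u\ge\frac{\log u}{8K}=:n .$$

Let $\mu=K'n$, and note that $n\le1$ and $\mu\ge(\log u)/8\ge1$. By (15),

$$\mathcal O(q)\ge\int\min(\rho,n)\,dp\ge n-\frac1u\ge n\Big(1-\frac1{8\mu}\Big).$$

This is the required overlap bound. Finally, $W+2\le u^{1/128}\le e^{\mu/16}$, so Lemma 4(ii) gives

$$\mathcal G_{K'}(q)\le\frac9\mu+e^{-\mu/16}\le\frac{25}{\mu}.$$

In the window stated before (3), we have $K\le K'\le t$. The hypotheses of both (a) and (b) then hold for small enough $c$, and $\log(2+Kt)\asymp\log t$. This proves (3). ∎

### A.4 Proof of Proposition 3

For (a), we have $a_t\ge\beta$. For $\epsilon>0$, Lemma 1 and the log-Sobolev inequality give

$$\frac{d}{dt}\mathrm{Ent}_p(\rho_t+\epsilon)\le-\beta\int\frac{|\nabla\rho_t|^2}{\rho_t+\epsilon}\,dp\le-2\beta\,\mathrm{Ent}_p(\rho_t+\epsilon).$$

Integrate and let $\epsilon\downarrow0$.

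For (b), monotonicity gives $F_t(3\ell)\le F_0(3\ell)\le m$. Also $\int\chi\,dq_0\ge m$ and $\mathrm{TV}(q_t,p)\ge\int\chi\,dq_t-p(A)$. The result follows from Lemma 3. ∎

## Appendix B. Proof for Stochastic Gradient Ascent

We prove Theorem 2. Put $a=\eta/16$ and $r_j=|\delta_j|/R$. Call class $j$ *idle* if $r_j>1-a$ and *trained* if $r_j\le1-2a$. Call a step *open* if none of its $K$ labels is trained. In each step, let $u_j=\sum_{k:s_k=j}c_k$, so that $\sum_ju_j\le1$.

**Good steps.** Call a step *good* if $|\xi_k|\le R/4$ and $|\delta_{s_k}\cdot\xi_k|\le aR^2/16$ for every $k$. In a good step, (5) gives

$$(1-\eta u_j)r_j-\frac{\eta u_j}{4}\le r_j^{\rm new}\le(1-\eta u_j)r_j+\frac{\eta u_j}4. \tag{16}$$

So, as long as all steps are good, every $r_j$ stays at most $1$, trained classes stay trained, and $r_j$ falls by at most $2\eta u_j$ per step.

Condition on such a past and on the current labels. By Gaussian concentration, the step fails to be good with probability at most

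$$K\big(e^{-R^2/128}+2e^{-a^2R^2/512}\big)\le T^{-4},$$

provided $C$ is large enough. Hence the first $T+1$ steps are all good with probability at least $1-1/J$.

**Steps that are not open.** In a good step, the log weight of an idle label falls below that of a trained label by at least

$$\frac{R^2}{2}\big[(1-a)^2-(1-2a)^2\big]-\frac{aR^2}{8}\ge\frac{aR^2}2 .$$

Thus, in a good step that is not open,

$$\sum_{k:\,s_k\text{ idle}}\bar w_k\le Ke^{-aR^2/2}\le\frac1{64T}. \tag{17}$$

**Open steps.** Condition on a good past and on labels that make the step open. Then $\log w_k=-\sigma_k^2/2+\sigma_kg_k$, where $\sigma_k\in[7R/8,R]$ and the $g_k$ are independent standard normals. Gaussian integration by parts gives

$$\frac{7R}{8}\,\mathbb E\Big[1-\sum_k\bar w_k^2\Big]\le\sum_k\sigma_k\,\mathbb E[\bar w_k(1-\bar w_k)]=\mathbb E\sum_k\bar w_kg_k\le\mathbb E\max_kg_k\le\sqrt{2\log K}.$$

For large enough $C$, Markov's inequality shows that $\max_k\bar w_k\ge\sum_k\bar w_k^2\ge1/2$ with probability at least $1/2$. So with probability at least $1/4$, the step is good and some sampled class has $u_j\ge1/4$. By (16), that class then has $r_j^{\rm new}\le1-3\eta/16$ and becomes trained.

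**Counting.** Let $N$ be the number of open steps among the first $T$ that have a good past. Put $n_0=\lceil(J/K)\log T\rceil$.

The expected number of these steps taken while fewer than $n_0$ classes are trained is at most $4n_0$. After that, a step is open with probability at most $e^{-Kn_0/J}\le1/T$. Therefore

$$\mathbb EN\le4n_0+1.$$

Let $Y$ be the number of classes that are not idle after $T$ steps, and suppose all $T$ steps are good. To stop being idle, a class must reduce $r_j$ by $a$. By (17), the steps that are not open supply at most $2\eta/64=a/2$ of this reduction. The class must therefore collect a total $u_j$ of at least $a/(4\eta)=1/64$ in open steps, which gives $Y\le64N$. Since $Y\le J$ always,

$$\mathbb EY\le64(4n_0+1)+1\le C\,\frac JK\log T. \tag{18}$$

**The gap.** Condition on $q_T$, and split $K^{-1}\sum_kw_k=Z_1+Z_2$, where $Z_2$ collects the idle labels. Then $\mathbb EZ_1=Y/J$.

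An idle label has $\mathbb E\sqrt w=e^{-|\delta_s|^2/8}\le e^{-R^2/32}$. Hence $\mathbb E\sqrt{Z_2}\le\sqrt Ke^{-R^2/32}\le J^{-1/2}$. By Jensen's inequality,

$$\mathcal G_K(q_T)\ge-2\log\mathbb E\sqrt{Z_1+Z_2}\ge\log\frac{J}{2(Y+1)}.$$

Taking expectations and using Jensen's inequality with (18) proves (6).

**The generative gradient.** At $\theta=0$ we have $\nabla_\theta\log p_\theta(x)=0$. The $j$th coordinate of $\nabla_\theta\mathrm{ELBO}_K(q_T)$ is $\tilde q_T(s=j)-1/J$. The norm in (7) is therefore at least

$$2\big(1-\tilde q_T(\text{idle})-Y/J\big).$$

The probability that a step has a good past and is open is nonincreasing in time, because trained classes stay trained. At step $T+1$ it is thus at most $\mathbb EN/T$. Using (17) and $T\ge J$,

$$\mathbb E\,\tilde q_T(\text{idle})\le\frac{\mathbb EN}{T}+\frac1J+\frac1{64T}\le C\,\frac{\log T}{K}.$$

Together with (18), this proves (7).

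**One particle.** With a single particle, DReG multiplies one uniformly chosen $\delta_j$ by $1-\eta$. Since $\mathrm{KL}(q_b\|p)=\frac1{2J}\sum_j|\delta_j|^2$,

$$\mathbb E\,\mathcal G_K(q_T)\le\mathbb E\,\mathrm{KL}(q_T\|p)=\frac{R^2}{2}\Big(1-\frac{2\eta-\eta^2}{J}\Big)^T\le\frac{R^2}2e^{-\eta T/J}.\qquad∎$$

## References

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Bakry, D. and Ledoux, M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. *ICLR*, 2016.

Chérief-Abdellatif, B.-E., Douc, R., Doucet, A., and Marival, H. On the asymptotics of importance weighted variational inference. arXiv:2501.08477, 2025.

Cremer, C., Morris, Q., and Duvenaud, D. Reinterpreting importance-weighted autoencoders. arXiv:1704.02916, 2017.

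Daudel, K., Benton, J., Shi, Y., and Doucet, A. Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *JMLR*, 24, 2023.

Daudel, K. and Roueff, F. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

Fathi, M. and Iacobelli, M. Exponential convergence for ultrafast diffusion equations with log-concave weights. arXiv:2507.13060, 2025.

Iacobelli, M., Patacchini, F., and Santambrogio, F. Weighted ultrafast diffusion equations: from well-posedness to long-time behaviour. *Archive for Rational Mechanics and Analysis*, 232, 2019.

Jiang, P., Matsubara, T., and Tran, M.-N. Bures–Wasserstein importance-weighted evidence lower bound: exposition and applications. arXiv:2602.04272, 2026.

Jordan, R., Kinderlehrer, D., and Otto, F. The variational formulation of the Fokker–Planck equation. *SIAM Journal on Mathematical Analysis*, 29, 1998.

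Morningstar, W. R., Vikram, S. M., Ham, C., Gallagher, A., and Dillon, J. V. Automatic differentiation variational inference with mixtures. *AISTATS*, 2021.

Rainforth, T., Kosiorek, A. R., Le, T. A., Maddison, C. J., Igl, M., Wood, F., and Teh, Y. W. Tighter variational bounds are not necessarily better. *ICML*, 2018.

Rupprecht, C., Laina, I., DiPietro, R., Baust, M., Tombari, F., Navab, N., and Hager, G. D. Learning in an uncertain world: representing ambiguity through multiple hypotheses. *ICCV*, 2017.

Showalter, R. E. *Monotone Operators in Banach Space and Nonlinear Partial Differential Equations*. American Mathematical Society, 1997.

Surendran, S., Godichon-Baggioni, A., and Le Corff, S. Theoretical convergence guarantees for variational autoencoders. arXiv:2410.16750, 2024.

Talenti, G. Elliptic equations and rearrangements. *Annali della Scuola Normale Superiore di Pisa*, 3, 1976.

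Tucker, G., Lawson, D., Gu, S., and Maddison, C. J. Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*, 2019.
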